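# Bin Packing with Fragmentable Items: a Short Proof of the 6/5 Ratio for Identical, Exactly Filled Bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

LeCun, Mautor, Quessette and Weisser gave a $\frac65$-approximation algorithm for packing fragmentable items into a fixed number of identical bins with few fragments. In their analysis the bins are exactly filled, any free space being represented by unit items that count as items. We give a short, self-contained proof of their theorem under the same convention. It applies to their algorithm and to a simpler one, and it uses no result on set packing or matching.

## 1 Introduction

Several versions of bin packing allow items to be cut. In [2] and [3], each cut has a price in space or in cost. In the version Min-FIBP of LeCun, Mautor, Quessette and Weisser [1], the bins are given and the number of fragments is minimized. It models the settlement of debts and the assignment of wavelengths.

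The main result of [1] (Property 14) is that an algorithm called $\mathcal A_4$ has ratio $\frac65$ when the bins are identical and the items outnumber them. Its proof relies on the convention that the bins are exactly filled (Property 3 there). The algorithm looks for *blocks*, sets of items that fill a whole number of bins. Blocks of one or two items are taken first, which is justified by exchanging fragments in an optimal packing. Blocks of three or four items are then chosen by a set packing algorithm, whose guarantee of $\frac12$ is quoted from the literature. Guarantees of this kind go back to the $\frac2k-\varepsilon$ theorem of Hurkens and Schrijver [4] for sets of at most $k$ elements.

We keep the blocks and the overall plan of [1], and simplify the proof in two ways.

- A guarantee of $\frac25$ is enough. It is reached by replacing one block with two as long as possible, and one double count proves it. This local search and its analysis are the elementary case of [4]; the observation made here is that this case suffices.
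- A block is treated only as a set whose total size is a multiple of the capacity. The exchanges of fragments then reduce to taking the union of two sets and removing a third, and items larger than a bin need no separate treatment.

The closest related problem is the minimum common integer partition of two multisets, which is Min-FIBP with exactly filled bins of arbitrary capacities. Chen, Liu, Liu and Jiang [5] obtained the ratio $\frac54$ for it. Tong and Lin [6] reached $\frac65$ using weighted set packing and an amortized analysis. Counting connected components and removing matching pairs first, as we do in Section 2, are standard ideas for that problem.

Section 2 fixes the notation and proves two properties of blocks. Section 3 gives the algorithm, proves the theorem and discusses free space. Section 4 concludes.

## 2 Fragmentable Items and Blocks

### 2.1 Presentation of the problem

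An instance has a set $I$ of $N$ items with positive integer sizes $s_i$, and $M$ bins of integer capacity $C$. A packing puts an integer amount $x_{ij}\ge 0$ of item $i$ in bin $j$, with $\sum_j x_{ij}=s_i$ and $\sum_i x_{ij}\le C$. Each nonzero $x_{ij}$ is a *fragment*. Let $S^*$ be the least possible number of fragments. Clearly $S^*\ge N$.

As in [1], any free space is first filled with items of size 1, which are counted like the others. Thus, until Section 3.2, the bins are *exactly filled*:
$$\sum_{i\in I}s_i=MC .$$

**Definition 1.** A *block* is a nonempty set of items whose total size is a multiple of $C$. It is *small* if it has at most four items. For $X\subseteq I$, let $\beta(X)$ be the largest number of pairwise disjoint blocks contained in $X$.

### 2.2 Two properties

The first property says that each block saves one fragment.

**Property 1.** *For identical, exactly filled bins:*

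*(a) $S^*\ge N+M-\beta(I)$;*

*(b) any $B$ disjoint blocks yield a packing with at most $N+M-B$ fragments.*

*Proof.* (a) In an optimal packing, join item $i$ to bin $j$ when $x_{ij}>0$. This graph has $N+M$ vertices and $S^*$ edges, hence at least $N+M-S^*$ components. Every bin is full, so the items of each component form a block.

(b) Use McNaughton's wrap-around rule [7]. Lay the items end to end on $[0,MC]$, block after block, with the other items last. Give the interval $[(j-1)C,jC]$ to bin $j$. Each fragment is identified by its right endpoint, which is one of the $N$ right ends of items or one of the $M$ right ends of bins. The right ends of the $B$ blocks are of both kinds. □

The second says that blocks of one or two items can be taken greedily.

**Property 2.** *Let $P$ have the fewest items among the blocks contained in $X$. If $|P|\le2$, then $\beta(X)\le\beta(X\setminus P)+1$.*

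*Proof.* Take $\beta(X)$ disjoint blocks in $X$. If $P$ meets at most one of them, keep the others. Otherwise $P$ has two items, one in a block $Q$ and one in a block $Q'$. Replace these two blocks by $(Q\cup Q')\setminus P$. This set is a block: its total size is a multiple of $C$, and it is nonempty because $|Q|,|Q'|\ge|P|=2$. □

## 3 Approximation Algorithm

### 3.1 The ratio $\frac65$

Algorithm $\mathcal B$ has three steps.

1. Start with $R=I$. While $R$ contains a block of at most two items, remove from $R$ a block with the fewest items.
2. Build a family $\mathcal F$ of disjoint small blocks contained in $R$. Start with $\mathcal F=\emptyset$ and, as long as possible, add one block or replace one block with two.
3. Apply Property 1(b) to the blocks removed in step 1 together with those of $\mathcal F$.

Each loop runs at most $N$ times, and a move is found by trying all sets of at most four items and all pairs of such sets. The running time is therefore polynomial in $N$, $M$ and $\log C$. When $N\ge M$, as in [1], it is polynomial in the input length.

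**Theorem 1.** *For identical, exactly filled bins, algorithm $\mathcal B$ returns a packing whose number $S$ of fragments satisfies*
$$S\le S^*+\frac N5\le\frac65\,S^* .$$
*The same bound holds for the algorithm $\mathcal A_4$ of [1].*

*Proof.* Consider $R$ and $\mathcal F$ at the end of step 2. Fix a family $\mathcal O$ of $\beta(R)$ disjoint blocks in $R$, and let $m$ be the number of its small blocks.

Count the intersecting pairs $(Q,P)$ with $Q\in\mathcal O$ small and $P\in\mathcal F$. Every such $Q$ meets a member of $\mathcal F$, since otherwise it could be added. At most $|\mathcal F|$ of them meet only one member, since two that meet only the same member could replace it. So there are at least $2m-|\mathcal F|$ pairs. There are at most $4|\mathcal F|$, since each $P$ has at most four items. Hence
$$2m\le5|\mathcal F|. \tag{1}$$

After step 1, every block in $R$ has at least three items. Counting the items covered by $\mathcal O$ gives
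$$N\ \ge\ 3m+5\bigl(\beta(R)-m\bigr)\ =\ 5\beta(R)-2m\ \ge\ 5\bigl(\beta(R)-|\mathcal F|\bigr). \tag{2}$$

Let $p$ be the number of blocks removed in step 1. Applying Property 2 to each removal gives $\beta(I)\le p+\beta(R)$. By Property 1 and (2),
$$S-S^*\ \le\ \beta(I)-p-|\mathcal F|\ \le\ \beta(R)-|\mathcal F|\ \le\ \frac N5\ \le\ \frac{S^*}5 .$$

Now consider $\mathcal A_4$. It first takes all blocks of one item and then as many disjoint blocks of two items as possible, which is one way of running step 1. It next chooses $\mathcal F$ among the remaining blocks of three or four items, using a set packing routine, and finishes as in step 3. Any routine with guarantee at least $\frac25$ satisfies (1), and (1) is all that the rest of the proof needs. □

The ratio $\frac65$ is asymptotically tight for both algorithms. Take $C=5L$ with $L>\max(4M,16)$, together with $M$ items of size $L+4$ and $4M$ items of size $L-1$. Then $S^*=5M$ and there is no small block. If the larger items are laid first, only the last item ends at a multiple of $L$, so $S=6M-1$.

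### 3.2 Instances with free space

This section is not needed for Theorem 1. It spells out what the convention of [1] means for an instance with $N$ items, optimum $S^*$ and free space $W=MC-\sum_i s_i>0$.

Adding $W$ unit items raises the optimum to $S^*+W$. Apply Theorem 1 to the completed instance and delete the unit items. The resulting packing has $S$ fragments, where
$$S\le S^*+\frac{N+W}{5},\qquad\text{and so}\qquad S+W\le\frac65\,(S^*+W).$$
The second inequality is what the analysis of [1] gives for such an instance. A large $W$ does not harm the running time. If $W\ge5M$, the wrap-around rule applied to the original items already gives $S\le N+M\le S^*+W/5$.

The unit items must be counted, for $\mathcal A_4$ as well as for $\mathcal B$. Take $M=C=11$ and 22 items of size 4, so that $S^*=22$. There is no small block, with or without the 33 unit items. Both algorithms may therefore lay the 22 items consecutively on $[0,88]$, cutting them at $11,22,33,55,66$ and $77$. This gives $S=28>\frac65\cdot22$. Thus Property 14 of [1] would be false without the convention, and Theorem 1 proves it in the sense in which it holds.

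## 4 Conclusion

For identical, exactly filled bins, the ratio $\frac65$ follows from counting components, merging two blocks, and one double count. The proof gives the additive bound $S\le S^*+N/5$, and the assumption $N\ge M$ matters only for the running time. We have not addressed whether a different algorithm, with an equally short analysis, reaches $\frac65$ when free space is left uncounted.
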